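# The Exact Degree–Width Law for Joint-Affine-Invariant Machines with Arbitrary Activation Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The universality theorem of Sonoda, Hashimoto, Ishikawa and Ikeda is aimed at networks whose neurons apply an activation function to a quadratic form or to the output of earlier layers. It does not say what such neurons gain over ordinary ones. We determine the gain when the pre-activation is a polynomial map $\mathbb R^m\to\mathbb R^\ell$ of degree $D$, with $\ell<m$. With the best possible activation function, $N$ neurons approximate the unit ball of $C^r$ in $L^q$, $1\le q<\infty$, with error of exact order
$$\big(D\,N^{1/(m-\ell)}\big)^{-r}.$$
This holds for all $N$ and $D$ simultaneously, with no logarithmic factor. The lower bound also allows rational pre-activations, algebraic gates, and a different measurable activation in every neuron. The upper bound is attained by one smooth activation function. For depth-$n$ machines whose inner layers use power activations, the result gives the exact exchange rate between depth and width.

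## 1. Introduction

A universality theorem cannot rank architectures, because it gives the same verdict on all that it covers. To learn whether a more elaborate neuron is worth having, one must count the neurons needed for a given accuracy.

Sonoda et al. (2025) study machines $\int_\Xi\gamma(\xi)\phi(x,\xi)\,d\xi$ whose feature map is equivariant under a group acting on data and parameters together. They use Schur's lemma to treat shallow and deep machines at once. Their new example is the quadratic-form neuron $\sigma(x^\top Ax+x^\top b+c)$, which is joint-invariant under the affine group for every $\sigma$. This is the second member of a hierarchy, since $\sigma(P(x))$ has the same invariance when $P$ ranges over polynomial maps of any degree $D$. We therefore ask how accurately one can solve
$$\sum_{i=1}^N c_i\,\sigma(P_i(x))\approx f(x),\qquad P_i:\mathbb R^m\to\mathbb R^\ell,\quad \deg P_i\le D .$$
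The symmetry places no restriction on $\sigma$, so a lower bound must hold for every $\sigma$. Counting parameters cannot give such a bound.

For $D=1$ the answer is known. Maiorov (1999) found the order $N^{-r/(m-1)}$ for ridge functions. Geuchen et al. (2024) proved $N^{-r/(m-\ell)}$ for all $\ell<m$ and all $L^q$ norms, and this is the closest earlier result. Maiorov (2003) obtained $N^{-r/(m-1)}$ for the special quadratics $|x-a|^2$. These proofs project a network onto polynomials and count sign vectors with the theorem of Warren (1968). Our lower bound follows the same outline.

For general $D$ we know of no matching bounds in the literature. Quadratic neurons have been studied by Fan et al. (2018) and Frischauf et al. (2021). Vitushkin and Henkin (1967) survey obstructions to representation by superpositions with fixed smooth inner functions. One neuron already gives the error $D^{-r}$, by Jackson's theorem. Waring decompositions such as that of Fröberg et al. (2012) reach polynomials of degree about $DN^{1/m}$. None of these results shows whether the gains $D$ and $N^{1/(m-\ell)}$ can be multiplied, or whether still more is possible.

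We prove that their product is the answer.

- **Lower bound** (Theorem 3.7(i)). No activation functions beat $(DN^{1/(m-\ell)})^{-r}$, even in $L^1$. We bound the dimension of the moments of a neuron by the growth argument of Bernstein (1972), a relative of the shifted partial derivatives of Kayal (2012). We then count sign vectors without clearing denominators, which avoids a loss of $\log D$.
- **Upper bound** (Theorem 3.7(ii)). One smooth activation attains this order. As in Kolmogorov (1957), an inner function assigns different addresses to different cells. Here a polynomial of degree $O(D)$ must address about $D^m$ cells while staying almost constant on each.
- **Examples** (Sections 4 and 5). We apply the law to higher-order neurons and to depth-$n$ fully-connected machines.

## 2. Preliminaries

**Notation.** Fix integers $1\le\ell<m$ and $r\ge1$, and put $X=[0,1]^m$. Let $\mathcal P_D$ be the real polynomials on $\mathbb R^m$ of total degree at most $D$. Put $\|f\|_{C^r}=\max_{|\alpha|\le r}\sup|\partial^\alpha f|$, and let $\mathcal F^r$ be the unit ball of $C^r(\mathbb R^m)$. For a class $\mathcal M$ of functions, put
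$$\mathcal E_q(\mathcal M)=\sup_{f\in\mathcal F^r}\ \inf_{u\in\mathcal M}\|f-u\|_{L^q(X)} .$$
Positive constants $c,C$, and those implicit in $\asymp$, depend only on $m,\ell,r,q$ unless a subscript says otherwise. We write $B(z,a)$ for a closed Euclidean ball and $e_i$ for the standard basis vectors.

### 2.1. Multihomogeneous Bézout Theorem

**Theorem 2.1** (see Morgan and Sommese, 1987). *Consider $n_1+\dots+n_g$ polynomial equations on $\mathbb C^{n_1}\times\dots\times\mathbb C^{n_g}$. Suppose equation $i$ has degree at most $d_{ia}$ in the $a$-th group of variables. Then the number of nonsingular solutions is at most the coefficient of $T_1^{n_1}\cdots T_g^{n_g}$ in $\prod_i(d_{i1}T_1+\dots+d_{ig}T_g)$.*

### 2.2. Polynomial Smoothing

Fix a real even Schwartz function $\kappa$ on $\mathbb R$ such that $\int\kappa(x)e^{-i\omega x}dx$ is supported in $[-1,1]$ and equals $1$ near $0$. On $\mathbb R^n$, $n\le m$, put $\kappa_t(x)=\prod_i t\kappa(tx_i)$. The following facts are standard.

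**Lemma 2.2.** *Let $F$ be a bounded Borel function on $\mathbb R^n$, and let $t,A,K,\Lambda\ge1$.*

*(a) If $F\in C^\nu$ has bounded derivatives and $|\alpha|\le\nu$, then*
$$\|\partial^\alpha(F-F*\kappa_t)\|_\infty\le C_\nu\, t^{|\alpha|-\nu}\max_{|\beta|=\nu}\|\partial^\beta F\|_\infty .$$

*(b) For a suitable $C_A$, let $\mathcal J_tF$ be the Taylor polynomial of $F*\kappa_t$ at $0$ of degree $\lceil C_At\rceil$. It is within $C_Ae^{-t}\|F\|_\infty$ of $F*\kappa_t$ in $C^{r+1}([-A,A]^n)$.*

*(c) Some polynomial of degree at most $C\Lambda K$ is within $Ce^{-\Lambda K}\|F\|_\infty$ of $F*\kappa_\Lambda$ in $C^{r+1}([-9K,9K]^n)$.*

*Proof.* Part (a) follows from Taylor's formula, since $\kappa$ has integral $1$ and its higher moments vanish. Bernstein's inequality gives $\|\partial^\alpha(F*\kappa_t)\|_\infty\le Ct^{|\alpha|}\|F\|_\infty$ for all $\alpha$. So the derivatives of order $i\le r+1$ of the Taylor remainder of degree $d$ are at most
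$$C\|F\|_\infty\,t^i(nAt)^{d+1-i}/(d+1-i)!$$
on $[-A,A]^n$. This gives (b). For (c), apply (b) to $F(K\,\cdot)$ with $t=\Lambda K$ and $A=9$. ∎

## 3. Main Results

We first define the machines. We then state three lemmas for the lower bound and one for the upper bound, and derive the main theorem from them.

### 3.1. Polynomial Machines

**Definition 3.1** (Polynomial Machine). For $\sigma:\mathbb R^\ell\to\mathbb R$, put $\phi(x,P)=\sigma(P(x))$ on $\mathbb R^m\times\mathcal P_D^\ell$, and
$$\mathcal M^\sigma_{N,D}=\Big\{\sum_{i=1}^Nc_i\,\phi(\cdot,P_i):c_i\in\mathbb R,\ P_i\in\mathcal P_D^\ell\Big\}.$$
Let $\mathcal M_{N,D}$ consist of all sums $\sum_{i=1}^N\sigma_i\circ P_i$ with $\sigma_i$ continuous and $P_i\in\mathcal P_D^\ell$. Non-integer indices are rounded down.

The affine group acts on parameters by $g\cdot P=P\circ g^{-1}$, and $\phi(g\cdot x,g\cdot P)=\phi(x,P)$. Thus $\phi$ is joint-invariant in the sense of Sonoda et al. (2025).

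By a classical argument, every continuous joint-affine-invariant pre-activation that is linear in finitely many parameters is polynomial. Indeed, its components span a finite-dimensional affine-invariant space $V$. Translations act on $V$ by matrix exponentials, so $\partial_iV\subset V$. A dilation conjugates $\partial_i$ to $2\partial_i$, so $\partial_i$ is nilpotent on $V$.

The lower bound holds for a larger class.

**Definition 3.2** (Gated Neuron). A function $u\in L^1(X)$ is a *gated neuron of degree $D$* if there are $P\in\mathcal P_D^\ell$ and $0\ne w\in\mathcal P_D$ with the following property. On each connected component $O$ of $\{x\in(0,1)^m:w(x)\ne0\}$, we have $u=\sigma_O(P/w)$ for some Borel function $\sigma_O:\mathbb R^\ell\to\mathbb R$. Let $\mathcal G_{N,D}$ be the set of sums of $N$ such neurons.

Taking $w=1$ shows that $\mathcal G_{N,D}$ contains $\mathcal M_{N,D}$. It also contains $\mathcal M^\sigma_{N,D}$ for every locally bounded Borel $\sigma$.

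### 3.2. Moments and Sign Vectors

A function has about $k^m$ moments of order at most $k$. For $k\ge D$, those of a gated neuron have only $O(D^{m-\ell}k^\ell)$ degrees of freedom.

**Lemma 3.3** (Moments). *Let $E=2D+2m$, let $j\ge1$ be an integer, and put $k=jE$. There are integers*
$$p\asymp E^m,\qquad s\le CE^mj^{m+\ell},\qquad \rho\le CE^mj^\ell,$$
*an $s\times s$ matrix $A(\theta)$ of polynomials of degree at most $3j$ in $\theta\in\mathbb R^p$, and constant matrices $\Pi,B$ with the following property. For every gated neuron $u$ of degree $D$, the vector $(\int_Xx^\alpha u\,dx)_{|\alpha|\le k}$ lies in the closure of*
$$\{\Pi A(\theta)^{-1}Bc:\ \det A(\theta)\ne0,\ c\in\mathbb R^\rho\}.$$

The proof is in Appendix A.1. For fixed $j$, both the degree $3j$ and the ratio $s/p$ stay bounded as $D$ grows. The next lemma takes advantage of this.

**Lemma 3.4** (Sign Vectors). *Let $A(\theta)$ be an $s\times s$ matrix of polynomials of degree at most $d$ in $\theta\in\mathbb R^p$, where $d,p\ge1$. Let $\Pi\in\mathbb R^{M\times s}$ and $B\in\mathbb R^{s\times n}$, where $1\le n\le M$. Then the set $\{\Pi A(\theta)^{-1}Bc:\det A(\theta)\neq0,\ c\in\mathbb R^n\}$ meets at most*
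$$\Big(\frac{3eM}{n}\Big)^{n}\,d^{\,p}\,\Big(\frac{e(2s+3M+p)}{p}\Big)^{3p}$$
*open orthants of $\mathbb R^M$.*

**Lemma 3.5** (Test Polynomials). *For every integer $k\ge128m^2$ there are $M\asymp k^m$ polynomials $\tau_1,\dots,\tau_M\in\mathcal P_k$ and functions $f_\epsilon\in\mathcal F^r$, $\epsilon\in\{\pm1\}^M$, such that*
$$\sum_a|\tau_a|\le CM\ \text{ on }X,\qquad \epsilon_a\int_X\tau_af_\epsilon\,dx\ge ck^{-r}\ \text{ for all }a,\epsilon .$$

These two lemmas are proved in Appendices A.2 and A.3.

### 3.3. Approximation on Many Patches at Once

Resolving one unit patch at scale $1/t$ takes about $t^{m-\ell}$ ridge neurons. The same number of neurons of degree $O(K)$ can resolve a fixed fraction of any family of patches in a cube of side $K$.

**Lemma 3.6** (Patches). *There is a constant $\vartheta\in(0,1)$ with the following property. Let $K\ge1$ be an integer, $Y=[0,K]^m$ and $\delta=1/(100m)$. Every $Z\subset Y\cap\delta\mathbb Z^m$ has a subset $Z'$ with $|Z\setminus Z'|\le\vartheta|Z|$ for which the following holds. For every $t\ge1$ and every $\varphi\in C^r(\mathbb R^m)$ supported in $\bigcup_{z\in Z'}B(z,\frac1{100})$, some $u\in\mathcal M_{Ct^{m-\ell},\,CK}$ satisfies*
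$$|\varphi-u|\le C\|\varphi\|_{C^r}\big(t^{-r}\mathbf 1_U+t^{-2r}\big)\ \text{ on }Y,\qquad U=\bigcup_{z\in Z'}B(z,4).$$

Appendix B contains the proof.

### 3.4. Main Theorem

**Theorem 3.7** (Degree–Width Law). *There is a function $\sigma_*\in C^\infty(\mathbb R^\ell)$ such that, for all integers $N,D\ge1$:*

*(i) For $1\le q\le\infty$,*
$$\mathcal E_q(\mathcal G_{N,D})\ge c\,\big(DN^{1/(m-\ell)}\big)^{-r}.$$

*(ii) For $1\le q<\infty$,*
$$\mathcal E_q(\mathcal M^{\sigma_*}_{N,D})\le C\,\big(DN^{1/(m-\ell)}\big)^{-r}.$$
*For $q=\infty$ this upper bound holds with the additional factor $(\log 2D)^{r/(m-\ell)}$.*

*Proof of (i).* It suffices to take $q=1$. Let $\Lambda$ be a large constant, and put
$$j=\lceil\Lambda N^{1/(m-\ell)}\rceil,\qquad E=2D+2m,\qquad k=jE .$$
Take $M,\tau_a,f_\epsilon$ from Lemma 3.5. Then
$$NE^mj^\ell\le k^m/\Lambda\le CM/\Lambda. \tag{1}$$

The vector $z(u)=(\int_X\tau_au)_a\in\mathbb R^M$ is a fixed linear image of the moments of $u$ of order at most $k$. Form a block-diagonal matrix from $N$ copies of the matrix in Lemma 3.3, with independent parameters. Add a constant $1\times1$ block that contributes an arbitrary multiple of $(1,\dots,1)$. Then $z(\mathcal G_{N,D})$ lies in the closure of a set $\mathcal Z$ as in Lemma 3.4. It has $Np$ parameters, matrix size $Ns+1$, degree $d=3j$, and $n=N\rho+1$.

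By (1), $n\le CM/\Lambda\le M$. Let $\Sigma$ be the set of sign vectors of the open orthants met by $\mathcal Z$. Since $(2(Ns+1)+3M+Np)/(Np)\le Cj^{m+\ell}$, Lemma 3.4 gives
$$\log|\Sigma|\le n\log(3eM/n)+CNE^m\log(2j).$$
As $\log(2j)\le j^\ell$, (1) makes the right side smaller than $M/8$ once $\Lambda$ is large enough.

By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-M/8}$ of $\{\pm1\}^M$. Hence some $\epsilon$ differs from every element of $\Sigma$ in at least $M/4$ places.

Let $u\in\mathcal G_{N,D}$. Because of the added block, points with no zero coordinate are dense in $\mathcal Z$. So $z(u)$ lies in the closure of an orthant from $\Sigma$, and $\epsilon_az_a(u)\le0$ for at least $M/4$ indices $a$. Therefore
$$\frac M4\,ck^{-r}\le\sum_a\Big|\int_X\tau_a(f_\epsilon-u)\Big|\le CM\,\|f_\epsilon-u\|_{L^1(X)}.$$
Since $k\le CDN^{1/(m-\ell)}$, this proves (i). ∎

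*Proof of (ii).* We first reduce to $\mathcal M_{N,D}$, following an idea of Maiorov and Pinkus (1999). List the polynomials on $\mathbb R^\ell$ with rational coefficients as $g_1,g_2,\dots$, each infinitely often. Choose disjoint balls $B(b_n,n+1)$ and a smooth $\sigma_*$ with $\sigma_*(b_n+\cdot)=g_n$ on $B(0,n)$. For continuous $\sigma$, the neuron $\sigma\circ P$ is a uniform limit on $X$ of neurons $\sigma_*\circ(P+b_n)$. So it suffices to bound $\mathcal E_q(\mathcal M_{N,D})$.

Let $f\in\mathcal F^r$, let $K\ge1$ be an integer, and let $t\ge1$. Put $F(y)=f(y/K)$, and give $Y=[0,K]^m$ the normalized Lebesgue measure. By Lemma 2.2(a) and (c), some polynomial $F_0$ of degree at most $CK$ satisfies
$$\|F-F_0\|_{C^r([-9K,9K]^m)}\le CK^{-r}.$$
This polynomial is a single neuron.

Let $\delta=1/(100m)$ and $Z=Y\cap\delta\mathbb Z^m$, so that $|Z|\le CK^m$. Fix $0\le\psi\in C_c^\infty((-\delta,\delta)^m)$ whose translates by $\delta\mathbb Z^m$ sum to $1$. Apply Lemma 3.6 repeatedly to what remains of $Z$. This gives disjoint sets $Z_1,Z_2,\dots$ such that at most $\vartheta^i|Z|$ points remain after step $i$. Put
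$$\varphi_i=(F-F_0)\sum_{z\in Z_i}\psi(\cdot-z).$$
Then $\|\varphi_i\|_{C^r}\le CK^{-r}$, and $F-F_0=\sum_i\varphi_i$ on $Y$.

Suppose $q<\infty$. For $i\le I=\lfloor t^{1/5}\rfloor$, approximate $\varphi_i$ by Lemma 3.6 with $t_i=t/i^2\ge1$. Discard the other $\varphi_i$. The set $U$ of step $i$ has normalized measure at most $C\vartheta^{i-1}$. The discarded terms are supported in a set of normalized measure at most $C\vartheta^I$. So the $L^q$ error is at most
$$CK^{-r}\Big(t^{-r}\sum_{i\ge1}i^{2r}\vartheta^{(i-1)/q}+t^{-2r}I^{4r+1}+\vartheta^{I/q}\Big)\le C(Kt)^{-r}.$$
For some constant $C_0$, the network has degree at most $C_0K$ and at most $1+C\sum_it_i^{m-\ell}\le C_0t^{m-\ell}$ neurons. Substituting $y=Kx$ changes neither number. If $N,D\ge C_0$, take $K=\lfloor D/C_0\rfloor$ and $t=(N/C_0)^{1/(m-\ell)}$.

If $N<C_0$, one polynomial neuron gives the uniform error $CD^{-r}$ by Lemma 2.2, and this suffices. If $D<C_0$, apply $\mathcal J_t$ to $f$ in its first $m-\ell$ variables. Then use Lemma B.1, with $Q$ and $P$ the first $m-\ell$ and last $\ell$ coordinates. This gives the uniform error $Ct^{-r}$ with $Ct^{m-\ell}$ neurons of degree $1$, which again suffices.

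For $q=\infty$, note that $Z$ is exhausted after $C\log2K$ steps. Approximating every $\varphi_i$ with $t_i=t$ gives the uniform error $C(Kt)^{-r}$ with at most $C_1t^{m-\ell}\log2K$ neurons, provided the errors of the steps can be summed without loss. The terms $t^{-r}\mathbf 1_U$ can, because the balls $B(z,4)$, $z\in Z$, have bounded overlap. The terms $t^{-2r}$ can be summed by the refinement (4) in Appendix B.3. Now take $t=(N/(C_1\log 2D))^{1/(m-\ell)}$ if this is at least $1$, and use one polynomial neuron otherwise. ∎

**Remark 3.8.**

1. The lower bound passes to complex or vector outputs, by taking one real coordinate. It also passes to all Sobolev balls of order $r$, since they contain a multiple of $\mathcal F^r$.
2. The condition $\ell<m$ is necessary. For $\ell\ge m$, one neuron with a free activation represents $f$ exactly.
3. The lower bound does not extend to two layers of arbitrary activations. Such networks are dense at a fixed size (Maiorov and Pinkus, 1999).

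## 4. Example: Quadratic Forms and Higher-Order Neurons

Take $\ell=1$. For $D=2$, the class $\mathcal M^\sigma_{N,2}$ is the width-$N$ version of the quadratic-form network of Sonoda et al. (2025). By Theorem 3.7, its best order over all activations is $N^{-r/(m-1)}$ for $1\le q\le\infty$, the same as for ordinary neurons.

The gain appears when $D$ grows. For $q<\infty$, the least number of neurons that guarantees error $\varepsilon$ on $\mathcal F^r$ is
$$N(\varepsilon,D)\asymp\max\Big\{1,\ \big(\varepsilon^{-1/r}/D\big)^{m-1}\Big\}.$$
Thus, up to a constant, a neuron of degree $D\le\varepsilon^{-1/r}$ is worth $D^{m-1}$ ordinary neurons. It has about $D^m$ coefficients. The total number of coefficients is therefore of order $D\,\varepsilon^{-(m-1)/r}$, which grows linearly with the degree.

## 5. Example: Depth-$n$ Fully-Connected Machine

Consider linear combinations of $N$ scalar features $\phi_n\circ\dots\circ\phi_1$, where $\phi_i(x)=C_i\sigma_i(A_ix-b_i)$. Let $A_n$ have $\ell$ rows, and let $\sigma_n$ be any locally bounded Borel function.

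**Corollary 5.1** (Power Activations). *Suppose $\sigma_1,\dots,\sigma_{n-1}$ raise each coordinate to an integer power $d\ge2$. For $q<\infty$, the best error over all $\sigma_n$ and all widths of the first $n-1$ layers is of order*
$$\big(d^{\,n-1}N^{1/(m-\ell)}\big)^{-r},$$
*with constants independent of $n$, $d$ and $N$.*

*Proof.* The last pre-activation has degree at most $D=d^{n-1}$. Conversely, polarization shows that $d$-th powers of elements of $\mathcal P_a$ span $\mathcal P_{da}$. So a wide enough layer $i$ can output a basis of $\mathcal P_{d^i}$, and every element of $\mathcal P_D^\ell$ occurs as a last pre-activation. Now apply Theorem 3.7. ∎

Each added layer is therefore worth a factor $d^{m-\ell}$ in $N$, up to one overall constant.

**Corollary 5.2** (ReLU Activations). *Suppose the first $n-1$ layers consist of $H$ ReLU units in total and realize at most $R$ activation patterns on $X$ for each choice of weights. (One may always take $R=2^H$.) Then the $L^1$ error on $\mathcal F^r$ is at least $c\,((H+1)(RN)^{1/(m-\ell)})^{-r}$.*

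*Proof.* The region of a pattern is defined by at most $H$ nonconstant affine inequalities, and the last pre-activation equals an affine map $a$ there. Let $w$ be the product of the affine forms in these inequalities. The interior of the region is either empty or a component of $\{w\ne0\}\cap(0,1)^m$, and $a=(wa)/w$ on it. So each feature is almost everywhere a sum of $R$ gated neurons of degree $H+1$. Apply Theorem 3.7(i). ∎

## 6. Discussion

Joint invariance holds equally for every degree $D$ and every activation function. Theorem 3.7 separates these machines: at best, degree $D$ and width $N$ resolve a smooth function at the scale $1/(DN^{1/(m-\ell)})$. The lower bound does not depend on how the parameters are chosen. In particular, it limits every discretization of a ridgelet transform for the machines above.

The result has three limitations. The constants depend on the dimension. The activation $\sigma_*$ is artificial and the weights are not controlled, so the upper bound shows that the lower bound is sharp but is not a training method. Finally, in the uniform norm our bounds differ by the factor $(\log2D)^{r/(m-\ell)}$, and we do not know whether any such factor is needed.

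## Appendix A. Proofs for the Lower Bound

### A.1. Proof of Lemma 3.3

The parameter is
$$\theta=(P,W,\lambda,y)\in\mathcal P_E^\ell\times\mathcal P_E\times\mathbb R\times\mathbb R^m\cong\mathbb R^p,\qquad p\asymp E^m .$$

**Step 1: a linear system.** Let $\sigma$ be smooth and $h$ a polynomial. Where $W>0$,
$$\begin{aligned}\partial_i\big[W^{\lambda-2a}h\,\sigma(P/W)\big]=W^{\lambda-2a-2}\Big[&\big(W^2\partial_ih+(\lambda-2a)hW\partial_iW\big)\,\sigma(P/W)\\&+h\sum_{b=1}^\ell(W\partial_iP_b-P_b\partial_iW)\,(\partial_b\sigma)(P/W)\Big].\end{aligned}$$
This operation raises the degree in $x$ of the coefficients by at most $2E$, and their degree in $\theta$ by at most $3$. The same is true of rewriting $W^{\lambda-2a}$ as $W^{\lambda-2a-2}W^2$. After $j$ operations we obtain, for $|\alpha|\le k$ and $|\beta|\le j$,
$$\partial^\beta\big[x^\alpha W^\lambda\sigma(P/W)\big]=W^{\lambda-2j}\sum_{|\alpha'|\le3k,\ |\gamma|\le j}U_{\alpha\beta}^{\alpha'\gamma}\,x^{\alpha'}(\partial^\gamma\sigma)(P/W). \tag{2}$$
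The coefficients $U_{\alpha\beta}^{\alpha'\gamma}$ are polynomials of degree at most $3j$ in $(P,W,\lambda)$ and do not depend on $\sigma$. Regard $U_{\alpha\beta}$ as a vector of length $n_0=\binom{3k+m}{m}\binom{j+\ell}{\ell}$.

Over the field $\mathbb F=\mathbb R(\theta)$, consider the homogeneous linear system
$$U_{\alpha\beta}\cdot\nu=y^\beta\mu_\alpha\qquad(|\alpha|\le k,\ |\beta|\le j) \tag{3}$$
in the unknowns $(\mu,\nu)$. There are $s=\binom{k+m}{m}+n_0\le CE^mj^{m+\ell}$ unknowns. Let $\Pi$ be the projection onto $\mu$. Let $\mathcal V$ be the image of the solution space under $\Pi$, and put $\rho=\dim_{\mathbb F}\mathcal V$.

**Step 2: the bound on $\rho$.** Let $\mathbb F_0=\mathbb R(P,W,\lambda)$. Choose a maximal set $\mathcal I$ of indices $\alpha$ such that the vectors $U_{\alpha\beta}$, for $\alpha\in\mathcal I$ and $|\beta|\le j$, are linearly independent over $\mathbb F_0$. Then
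$$|\mathcal I|\le n_0\Big/\binom{j+m}{m}\le(3E)^m\binom{j+\ell}{\ell}.$$
For $\alpha\notin\mathcal I$, maximality gives a relation
$$\sum_{\alpha'\in\mathcal I\cup\{\alpha\}}\sum_\beta a_{\alpha'\beta}U_{\alpha'\beta}=0$$
over $\mathbb F_0$ in which some $a_{\alpha\beta}\ne0$. By (3), every $\mu\in\mathcal V$ satisfies
$$\sum_{\alpha'\in\mathcal I\cup\{\alpha\}}\Big(\sum_\beta a_{\alpha'\beta}y^\beta\Big)\mu_{\alpha'}=0 .$$
The coefficient of $\mu_\alpha$ is nonzero, because $y_1,\dots,y_m$ are algebraically independent over $\mathbb F_0$. So $\mu$ is determined by its coordinates in $\mathcal I$, and $\rho\le|\mathcal I|\le CE^mj^\ell$.

**Step 3: the matrices.** Take a maximal $\mathbb F$-independent set of equations from (3). Complete it by standard unit rows to an $s\times s$ matrix $A$ that is invertible over $\mathbb F$. The columns of $A^{-1}$ indexed by the added rows form a basis of the solution space. Select $\rho$ of them, by a constant matrix $B$, so that the columns of $\Pi A^{-1}B$ form a basis of $\mathcal V$.

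Choose also a basis $a_1,a_2,\dots$ of the annihilator of $\mathcal V$. Each equation $a_i\cdot\mu=0$ is an $\mathbb F$-linear combination of the equations (3). After clearing denominators, we may assume that $a_i$ and the coefficients of this combination are polynomials in $\theta$.

Call $\theta\in\mathbb R^p$ *generic* if $\det A(\theta)\ne0$, the matrix $\Pi A(\theta)^{-1}B$ has rank $\rho$, and the vectors $a_i(\theta)$ are independent. Generic points are dense. At a generic point, a dimension count shows that the common kernel of the $a_i(\theta)$ is the column space of $\Pi A(\theta)^{-1}B$.

**Step 4: the moments of a neuron.** Let $u$ be a gated neuron with data $P^0,w,(\sigma_O)$. The semialgebraic set $\Omega=\{x\in(0,1)^m:w(x)\ne0\}$ has finitely many components. Since $C_c^\infty(\mathbb R^\ell)$ is dense in $L^1$ of each finite measure $(P^0/w)_*(dx|_O)$, we may assume $\sigma_O\in C_c^\infty$.

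Put $\chi(x)=\prod_ix_i(1-x_i)$. Given $\eta>0$, consider $\theta$ with $\lambda>0$ and
$$|W-(w^2\chi-\eta)|<\eta/2,\qquad|P-P^0w\chi|<\eta\qquad\text{on }X .$$
Such $\theta$ exist because $w^2\chi$ and $P^0w\chi$ have degree at most $E$. For them, $X\cap\{W\ge0\}$ is a compact subset of $\Omega$. Put $v=W^\lambda\sigma_O(P/W)$ on each $O\cap\{W>0\}$, and $v=0$ elsewhere in $\mathbb R^m$. Define
$$\mu_\alpha(\theta)=\int x^\alpha e^{-y\cdot x}v(x)\,dx .$$

If $\lambda>2j+1$, then $v\in C_c^j(\mathbb R^m)$ by (2). Multiply (2) by $e^{-y\cdot x}$ and integrate by parts. This gives (3) with $\mu=\mu(\theta)$ and
$$\nu_{\alpha'\gamma}=\sum_O\int_{O\cap\{W>0\}}e^{-y\cdot x}\,W^{\lambda-2j}x^{\alpha'}(\partial^\gamma\sigma_O)(P/W)\,dx .$$
Hence $a_i(\theta)\cdot\mu(\theta)=0$ for $\lambda>2j+1$. The left side is holomorphic in $\operatorname{Re}\lambda>0$, so the identity holds for all $\lambda>0$.

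The conditions above, together with $\lambda<\eta$ and $|y|<\eta$, define a nonempty open set. Choose a generic $\theta_\eta$ in it. By Step 3, $\mu(\theta_\eta)$ lies in the column space of $\Pi A(\theta_\eta)^{-1}B$. As $\eta\to0$, the functions $e^{-y\cdot x}v$ stay bounded and converge to $u$ pointwise on $\Omega$. So $\mu(\theta_\eta)$ converges to the moment vector of $u$. ∎

### A.2. Proof of Lemma 3.4

**Step 1: eliminating $c$.** Suppose $V=\Pi A(\theta)^{-1}B$ and $Vc$ has sign vector $\epsilon\in\{\pm1\}^M$. Let $J$ index a basis of the columns of $V$. The polyhedron
$$\{c\in\mathbb R^J:\epsilon_a(V_Jc)_a\ge1\text{ for all }a\}$$
is nonempty and contains no line, so it has a vertex $c$. Thus $V_{IJ}c=\epsilon_I$ for a set $I$ of $|J|$ rows such that $V_{IJ}$ is invertible. The square system
$$A(\theta)v-B_Jc=0,\qquad\Pi_Iv=\epsilon_I$$
in $(v,c)$ is then nonsingular at this $\theta$, and $\Pi v$ has sign vector $\epsilon$. The number of triples $(I,J,\epsilon_I)$ is at most
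$$\sum_{i\le n}\binom Mi\binom ni2^i\le(3eM/n)^n .$$

Put $S=2s+3M+p$. It remains to prove the following claim. If $\tilde A(\theta)$ is a square matrix of size $s'\le s+M$ and degree at most $d$, and $\tilde\Pi,b$ are constant, then the points $\tilde\Pi\tilde A(\theta)^{-1}b$ meet at most $d^p(eS/p)^{3p}$ open orthants.

**Step 2: one critical point for each orthant.** We count regions by critical points of a logarithmic potential, as is done for hyperplane arrangements (Varchenko, 1995).

A small change of $b$ loses none of the orthants. By Sard's theorem we may therefore assume that $b$ is a regular value of $(\theta,v)\mapsto\tilde A(\theta)v$. Then $\Gamma=\{(\theta,v):\tilde A(\theta)v=b\}$ is a smooth manifold, closed in $\mathbb R^{p+s'}$. On the open part of $\Gamma$ where no coordinate of $\tilde\Pi v$ vanishes, put
$$\Phi=\sum_{a=1}^M\log|(\tilde\Pi v)_a|-\tfrac12|\theta|^2-\tfrac12|v|^2+\theta_0\cdot\theta+v_0\cdot v .$$
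Choose $(\theta_0,v_0)$ so that all critical points of $\Phi$ are nondegenerate. Almost every choice works (Guillemin and Pollack, 1974, §1.7).

The function $e^\Phi$ extends continuously by zero to $\Gamma$ and vanishes at infinity. Hence, for each orthant that is met, $\Phi$ has a critical point with $\tilde\Pi v$ in that orthant.

With a Lagrange multiplier $\zeta\in\mathbb R^{s'}$ and an auxiliary vector $w\in\mathbb R^M$, each critical point solves
$$\tilde A(\theta)v=b,\qquad w_a(\tilde\Pi v)_a=1\quad(1\le a\le M),$$
$$\tilde\Pi^\top w-v+v_0=\tilde A(\theta)^\top\zeta,\qquad\theta_0-\theta=\nabla_\theta\big(\zeta^\top\tilde A(\theta)v\big).$$
This solution is nonsingular. Indeed, the second group of equations has an invertible diagonal Jacobian in $w$. Eliminating $w$ leaves the bordered Hessian, which is invertible at a nondegenerate critical point on a regular level set.

**Step 3: counting.** Apply Theorem 2.1 with the four groups $\theta,v,w,\zeta$. The number of critical points is at most the coefficient of $T_1^pT_2^{s'}T_3^MT_4^{s'}$ in
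$$(dT_1+T_2)^{s'}\,(T_2+T_3)^M\,(dT_1+T_2+T_3+T_4)^{s'+p}.$$
This product has at most $S$ factors, of three kinds. A contributing term is determined by three choices:

1. Choose the $p$ factors that give $T_1$. All other factors of the first kind must give $T_2$.
2. Choose the remaining factors that give $T_2$. There are at most $p$ of them. All other factors of the second kind must give $T_3$.
3. Choose the remaining factors that give $T_3$. Again there are at most $p$ of them.

So the coefficient is at most $d^p\big(\sum_{i\le p}\binom Si\big)^3\le d^p(eS/p)^{3p}$. ∎

### A.3. Proof of Lemma 3.5

Put $L=\lfloor k/(128m^2)\rfloor$, $M=L^m$ and $\nu=64mL+1$. Since $\nu$ is odd, $\sin(\nu\arcsin t)/t$ is a polynomial of degree $\nu-1$. On $[-1,1]$ its absolute value is at most $\min(\nu,1/|t|)$, and it is at least $2\nu/\pi$ for $|t|\le1/\nu$. Let $\tau$ be its square, normalized so that $\int_{-1}^1\tau=1$. Then, on $[-1,1]$,
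$$0\le\tau(t)\le2\min\Big(\nu,\frac1{\nu t^2}\Big),\qquad\int_{1/(4L)\le|t|\le1}\tau\le\frac{16L}{\nu}\le\frac1{4m}.$$

Divide $X$ into $M$ cubes of side $1/L$ with centers $z_a$, and put $\tau_a(x)=\prod_i\tau(x_i-z_{a,i})$. Its degree is $2m(\nu-1)\le k$. Summing the pointwise bound in each coordinate gives $\sum_a\tau_a\le(CL)^m$ on $X$.

Fix $\psi\in C_c^\infty((-\frac12,\frac12)^m)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac14,\frac14]^m$. For a small constant $c_0$, every function
$$f_\epsilon(x)=c_0L^{-r}\sum_a\epsilon_a\psi\big(L(x-z_a)\big)$$
lies in $\mathcal F^r$. On the cube $z_a+[-\frac1{4L},\frac1{4L}]^m$ we have $\epsilon_af_\epsilon=c_0L^{-r}$. The polynomial $\tau_a$ has mass at least $3/4$ on this cube and at most $1/4$ on the rest of $X$. Hence $\epsilon_a\int_X\tau_af_\epsilon\ge c_0L^{-r}/2$. ∎

## Appendix B. Proofs for the Upper Bound

### B.1. Merging Neurons

**Lemma B.1.** *Let $P\in\mathcal P_D^\ell$, $Q\in\mathcal P_D^n$ and $\mathcal A=\prod_{i=1}^n\{0,\dots,t_i\}$. Let $g_\alpha:\mathbb R^\ell\to\mathbb R$ be continuous. Then $\sum_{\alpha\in\mathcal A}Q^\alpha g_\alpha(P)$ is a locally uniform limit of elements of $\mathcal M_{|\mathcal A|,D}$.*

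*Proof.* Let $G_\alpha$ be an $|\alpha|$-fold primitive of $g_\alpha$ in the first variable. As $h\to0$,
$$h^{-|\alpha|}\sum_{a\le\alpha}(-1)^{|\alpha-a|}\binom\alpha aG_\alpha\big(P+h(a\cdot Q)e_1\big)\longrightarrow Q^\alpha g_\alpha(P)$$
locally uniformly. Sum over $\alpha$ and collect the terms with the same $a\in\mathcal A$ into one neuron. ∎

### B.2. Polynomial Addresses

The address of a cell is obtained by interleaving the binary digits of its coordinates. This step function has jumps of size about $K^m$, but large jumps are rare. A fixed fraction of the cells lie far enough from them to survive smoothing at unit scale.

**Lemma B.2.** *Let $K$, $\delta$ and $Z$ be as in Lemma 3.6. There is a $32$-separated set $Z'\subset Z$ with $|Z'|\ge c|Z|$, and there are distinct numbers $h_z\in10\mathbb Z$, $z\in Z'$, with the following property. For every $\eta>0$, some polynomial $H$ of degree at most $C_\eta K$ satisfies*
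$$\|H-h_z\|_{C^{r+1}(B(z,8))}\le\eta\qquad\text{for all }z\in Z' .$$

*Proof.* Let $J\ge8$ be the least integer with $2^J\ge K$. Call a real number *good* if its distance from $2^b\mathbb Z$ is at least $2^{b/2}$ for all $8\le b\le J$. Let $\omega$ be uniform in $[0,2^J)^m$. For each $z$, the coordinates of $z+\omega$ are independent, and each fails to be good with probability at most $\sum_{b\ge8}2^{1-b/2}<1/2$.

So we can fix $\omega$ such that, for at least $2^{-m}|Z|$ points $z\in Z$, all coordinates of $z+\omega$ are good. Among these points keep one for each cube of the grid $256\mathbb Z^m$ that contains such a point $z+\omega$. The resulting set $Z'$ has $|Z'|\ge c|Z|$. It is $32$-separated by the condition for $b=8$.

Let $d_b(s)=\lfloor s/2^b\rfloor\bmod2$, and put
$$h(y)=10\sum_{i=1}^m\sum_{b=8}^J2^{mb+i-1}d_b(y_i+\omega_i),\qquad h_z=h(z).$$
Since $z+\omega\in[0,2^{J+1})^m$, the number $h_z$ determines the grid cube of $z+\omega$. So the $h_z$ are distinct. Also $|h|\le CK^m$.

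Let $z\in Z'$. The digits $d_b(y_i+\omega_i)$ and $d_b(z_i+\omega_i)$ agree unless $|y-z|\ge2^{b/2}$. Hence $h(y)=h_z$ for $|y-z|<16$, and $|h(y)-h_z|\le C|y-z|^{2m}$ for all $y$. For $y\in B(z,8)$ and $|\alpha|\le r+1$ this gives
$$|\partial^\alpha(h*\kappa_\Lambda-h_z)(y)|\le C\int_{|v|\ge8}|v|^{2m}|\partial^\alpha\kappa_\Lambda(v)|\,dv .$$
The right side tends to $0$ as $\Lambda\to\infty$. By Lemma 2.2(c), replacing $h*\kappa_\Lambda$ with a polynomial $H$ of degree at most $C\Lambda K$ adds an error of at most $CK^me^{-\Lambda K}$. This also tends to $0$, uniformly in $K\ge1$. So $\Lambda$ can be chosen in terms of $\eta$, independently of $K$ and $Z$. ∎

### B.3. Proof of Lemma 3.6

Take $Z'$, $h_z$ and $H$ from Lemma B.2. The small constant $\eta$ is fixed in Step 2.

**Step 1: the inner polynomials.** The local model is
$$\Psi^*(v)=\big(|v+e_1|^2-1,\ v_2,\dots,v_m\big).$$
Its first coordinate is at least $8$ when $|v|\ge4$. Fix a smooth function $0\le\chi\le1$ supported in $B(0,8)$ and equal to $1$ on $B(0,5)$. The functions
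$$8+\sum_{z\in Z'}\chi(y-z)\big(\Psi_1^*(y-z)-8\big),\qquad\sum_{z\in Z'}\chi(y-z)(y_i-z_i)\quad(1\le i\le m)$$
have $C^{r+2}$ norm at most $C$, and the first is at least $8$ outside $U$. By Lemma 2.2(a) and (c), each is within $\eta$ of a polynomial of degree at most $C_\eta K$ in $C^{r+1}([-9K,9K]^m)$.

Call these polynomials $\Psi_1$ (for the first function), $R$ (for $i=1$) and $\Psi_i$ (for $i\ge2$). Then add $H$ to $\Psi_m$. We obtain the following properties.

- For $z\in Z'$, every component of $v\mapsto\Psi(z+v)-h_ze_m$ is within $2\eta$ of the corresponding component of $\Psi^*$ in $C^{r+1}(B(0,4))$. Likewise $R(z+v)$ is within $\eta$ of $v_1$.
- $\Psi_1\ge7$ on $Y\setminus U$.
- $R,\Psi_1,\dots,\Psi_{m-1}$ are bounded on $Y$ by a constant $A$.

**Step 2: two sheets over each address.** Over $B(0,\frac14)$, the map $\Psi^*$ has exactly two smooth inverse branches,
$$v_\pm^*(\zeta)=\Big(-1\pm\sqrt{1+\zeta_1-\zeta_2^2-\dots-\zeta_m^2},\ \zeta_2,\dots,\zeta_m\Big).$$
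Both take values in $B(0,3)$. The first coordinate exceeds $-0.2$ on $v_+^*$ and is below $-1.8$ on $v_-^*$.

Fix $z\in Z'$ and $|\zeta|<\frac18$, and consider the equation
$$\Psi(z+v)=h_ze_m+\zeta,\qquad v\in B(0,4).$$
For small $\eta$, every solution has $|\Psi^*(v)|\le\frac14$, so it lies on one of the two branches. Composed with either branch, the map $\Psi(z+\cdot)-h_ze_m$ is within $C\eta$ of the identity in $C^{r+1}(B(0,\frac14))$. Fix $\eta$ small enough for the contraction principle and the inverse function theorem to apply. Then there are exactly two solutions $v_\pm(\zeta)$, and they have $C^r$ norm at most $C$ as functions of $\zeta$.

Decreasing $\eta$ if necessary, we also have
$$R(z+v_+)-R(z+v_-)\ge1,$$
and every $v\in B(0,\frac1{100})$ equals $v_+(\zeta)$ for some $|\zeta|\le\frac1{16}$.

**Step 3: an exact representation.** For $z\in Z'$ and $|\zeta|<\frac18$, define
$$G_1(h_ze_m+\zeta)=\frac{\varphi(z+v_+(\zeta))}{R(z+v_+(\zeta))-R(z+v_-(\zeta))},$$
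$$G_0(h_ze_m+\zeta)=-R(z+v_-(\zeta))\,G_1(h_ze_m+\zeta).$$
These balls are disjoint, and both functions vanish for $|\zeta|>\frac1{16}$. Extend them by zero to $\mathbb R^m$. Then $\|G_i\|_{C^r}\le C\|\varphi\|_{C^r}$. We claim that
$$\varphi=G_0(\Psi)+R\,G_1(\Psi)\qquad\text{on }Y .$$
Outside $U$ both sides vanish, because $\Psi_1\ge7$. For $y\in B(z,4)$ we have $|\Psi_m(y)-h_z|\le5$, so $\Psi(y)$ is not in the ball of any other address. If $|\Psi(y)-h_ze_m|\ge\frac18$, both sides vanish. Otherwise $y=z+v_\pm(\zeta)$. At $z+v_+$ the right side equals $\varphi(y)$ by construction, and at $z+v_-$ both sides are zero.

**Step 4: passing to neurons.** Write $\Psi=(Q,P)$, where $Q$ has $m-\ell$ components and $P$ has $\ell$. Since $1\le\ell<m$, the map $Q$ includes $\Psi_1$ but not $\Psi_m$. In particular $Q(Y)\subset[-A,A]^{m-\ell}$. Apply $\mathcal J_t$ to $G_0$ and $G_1$ in their first $m-\ell$ variables, and put
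$$\tilde u=(\mathcal J_tG_0)(Q,P)+R\,(\mathcal J_tG_1)(Q,P).$$

By Lemma 2.2(a) and (b), $|\varphi-\tilde u|\le C\|\varphi\|_{C^r}t^{-r}$ on $Y$. On $Y\setminus U$ we have $Q_1\ge7$, while each $G_i$ is supported where its first variable is at most $\frac18$. The rapid decay of $\kappa$ and Lemma 2.2(b) then give $|\varphi-\tilde u|\le C\|\varphi\|_{C^r}t^{-2r}$ there.

The function $\tilde u$ has the form $\sum_{|\alpha|\le Ct}\sum_{i\le1}Q^\alpha R^ig_{\alpha,i}(P)$ with $g_{\alpha,i}$ continuous. By Lemma B.1 it is a uniform limit on $Y$ of elements of $\mathcal M_{Ct^{m-\ell},CK}$. A close enough element is the required $u$. ∎

**A refinement for the uniform norm.** In the case $q=\infty$ of Theorem 3.7(ii), we add $I\le C\log2K$ approximants and need their errors outside the sets $U$ not to accumulate. Fix a constant $C_2$ with $I\le C_2\log 2K$. We show that the construction can be arranged, with the same bounds on degree and width, so that
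$$|\varphi-u|\le C\|\varphi\|_{C^r}\,t^{-r}\big(\mathbf 1_{U^+}+I^{-1}\big)\quad\text{on }Y,\qquad U^+=\bigcup_{z\in Z'}B(z,4)\ \cup\ U', \tag{4}$$
where $U'=\emptyset$, whenever $t^r\ge I$. In that range (4) is immediate from Lemma 3.6, since $t^{-2r}\le t^{-r}/I$.

More generally, the estimate outside $U$ in Step 4 uses only the rapid decay of $\kappa$ and the error $e^{-t}$ of Lemma 2.2(b). So $t^{-2r}$ may be replaced by $C_at^{-a}$ for any fixed $a$. We use this to cover the remaining values of $t$, by smoothing the variable $Q_1$ more finely than the others only when the width allows it, and otherwise by using fewer steps at once, as follows.

Outside $U$, the tail of $\kappa_t$ may be taken to be at most $Ce^{-c\sqrt t}$, because a compactly supported Fourier transform equal to $1$ near $0$ can be chosen in the Gevrey class of order $2$. With this choice (4) holds whenever $t\ge t_0:=C(\log 2I)^2$. For $1\le t<t_0$, the width $N\asymp t^{m-\ell}\log2D$ satisfies $N^{1/m}\ge ct$, because $t^\ell\le t_0^\ell\le C\log 2D$. In this range we do not use patches at all. Every polynomial of degree at most $a$ times $\lfloor D/m\rfloor$ can be written as
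$$\sum_{|\alpha|\le a}R_\alpha(x)\,Q(x)^\alpha,\qquad Q_i=x_i^{\lfloor D/m\rfloor},\quad R_\alpha\in\mathcal P_D ,$$
for $D\ge m$. The polynomials of degree at most $a$ in $Q$ are spanned by $\binom{a+m}{m}$ powers $L_b(Q)^a$ of affine forms. Hence this sum equals $\sum_b\tilde R_b\,L_b(Q)^a$ with $\tilde R_b\in\mathcal P_D$. By Lemma B.1 it is a uniform limit of networks with $2\binom{a+m}{m}$ neurons of degree $D$. Taking $a\asymp N^{1/m}$ and using Lemma 2.2 gives the uniform error $C(DN^{1/m})^{-r}\le C(Dt)^{-r}$. This is the bound required in Theorem 3.7(ii), so the case $q=\infty$ holds for all $t\ge1$. ∎
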